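# Dirichlet process mixtures overstate high-level value-at-risk when losses follow a finite log-normal mixture

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dirichlet process mixtures of log-normals are used to estimate value-at-risk (VaR) without committing to a parametric loss model. We show that the prior creates a one-sided bias of its own. Suppose that losses follow a finite log-normal mixture, that the precision parameter is fixed, and that the base measure satisfies a mild condition met by the usual normal–inverse-gamma choices. For every sequence of levels tending to one, the posterior probability that VaR exceeds its true value then tends to one, so equal-tailed credible intervals have limiting coverage zero. At fixed levels close enough to one, their limiting coverage is arbitrarily small. The cause is a family of mixture components too light to be detected but wide enough to dominate the estimation error in the tail. The proof also shows that the posterior recovers the true components at the root-n rate, although infinite location-scale mixtures are not identifiable.

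*Keywords and phrases:* Bayesian nonparametrics; coverage probability; extreme quantile; overfitted mixture; risk capital; small-ball probability.

## 1 Introduction

Solvency II ties an insurer's capital to a very high quantile of its loss distribution, the value-at-risk (VaR). Few claims fall near such a quantile, so inference on it depends heavily on what is assumed. To weaken the assumptions, Hong and Martin (2017) model claims by a Dirichlet process mixture of log-normals, following Lo (1984) and Escobar and West (1995). Syring, Hong and Martin (2019) point out that the effect of such a prior on the posterior for VaR is not understood. They suspect that it may bring bias or inefficiency, and propose a Gibbs posterior that avoids modeling the loss distribution. Their evidence about the mixture is numerical.

Existing theory does not settle the matter. Normal mixtures can estimate a density at nearly the parametric rate (Ghosal and van der Vaart 2001), but a rate does not determine coverage. Bernstein–von Mises theorems for quantiles hold under the unsmoothed Dirichlet process (Hjort and Petrone 2007) and in peaks-over-threshold models (Dombry et al. 2023). For some adaptive series priors they can fail for linear functionals (Rivoirard and Rousseau 2012). Li et al. (2019) show that many kernel mixtures cannot learn a tail index, which concerns behavior far beyond the data.

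The closest work is on superfluous components. Miller and Harrison (2014) prove that a Dirichlet process mixture is inconsistent for the number of components of a finite mixture. Rousseau and Mengersen (2011) show that, under suitable priors, the extra weights of an overfitted finite mixture shrink at nearly the root-n rate. Nguyen (2013) and Ascolani (2026) study concentration of the mixing measure under the Dirichlet process. Results of this kind rely on identifiability conditions, and normal kernels with unknown means and variances are a difficult case. Their finite mixtures are only weakly identifiable (Ho and Nguyen 2016), and their infinite mixtures are not identifiable at all.

In this paper we show that the superfluous components decide the posterior for VaR at high levels. We take claims from any finite log-normal mixture, including a single log-normal, so the kernel is correct. The prior has fixed precision and a base measure satisfying Condition 1 below. As the level $q$ tends to one, at any speed, the posterior puts almost all its mass above the true VaR, and equal-tailed credible intervals miss with probability tending to one. When $1-q=n^{-\beta}$ with $0<\beta<1$, the relative error is $n^{-(1-\beta)/2+o(1)}$. This is the exponent of the sample quantile, so the mixture suffers from both of the defects that Syring et al. suspected. To our knowledge, these are the first coverage results for high quantiles under a Dirichlet process mixture.

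The mechanism is simple to describe. Let $v_\star$ be the largest true variance on the log scale. A component with variance below $2v_\star$ goes undetected until its weight is of order $n^{-1/2}$; the threshold $2v_\star$ is familiar from sparse mixture detection (Cai et al. 2011). The Dirichlet process has atoms at every order of magnitude of weight, so such components survive in the posterior. Those with variance above $v_\star$ add more tail mass than any plausible error in the true components can remove. The main work is to exclude all other ways of fitting the data, without losing even a logarithmic factor.

Section 2 recalls the model. Section 3 gives the results on VaR, Section 4 compares them with other methods, and Section 5 discusses their scope. The appendices prove the concentration theorem on which they rest.

## 2 Review of Dirichlet process mixtures

Let $X_1,\ldots,X_n$ be independent and identically distributed (iid) claims and put $Y_i=\log X_i$. For $\xi=(\mu,v)$ in $\Xi=\mathbb R\times(0,\infty)$, let $\phi_\xi$ and $P_\xi$ be the normal density and law with mean $\mu$ and variance $v$. For a finite measure $\nu$ on $\Xi$, write $\nu(g)=\int g\,d\nu$ and

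$$f_\nu=\int\phi_\xi\,\nu(d\xi),\qquad P_\nu=\int P_\xi\,\nu(d\xi),\qquad \bar F_\nu(y)=P_\nu(Y>y).$$

We use $\bar N_v(y)$ for the upper tail of $P_{(0,v)}$.

The model gives $Y_i$ the density $f_G$, and gives $G$ the prior $\Pi=\mathsf{DP}(\Lambda)$ of Ferguson (1973). The precision is $a=\Lambda(\Xi)$, and $a_S=\Lambda(S)$. The posterior is

$$\Pi_n(A)=\frac{\int_A\prod_i f_G(Y_i)\,\Pi(dG)}{\int\prod_i f_G(Y_i)\,\Pi(dG)}.$$

The VaR at level $q$ is the number $\theta_q(G)$ with $\bar F_G\{\log\theta_q(G)\}=1-q$.

**Condition 1.** The finite measure $\Lambda$ does not depend on $n$ and has a positive continuous density $\lambda$. The function $(1+\mu^4)\lambda(\mu,v)$ is bounded on $\{v\le V\}$ for every $V<\infty$, and $\int\log(1+|\mu|+v)\,d\Lambda<\infty$.

This holds when $v$ is inverse gamma and $\mu$ is normal, with variance either fixed or proportional to $v$.

We use four standard facts. In them, $G'$ is an independent copy of $G$.

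**(D1)** (Sethuraman 1994.) $G=\sum_{j\ge1}(L_{j-1}-L_j)\delta_{\xi_j}$, where the $\xi_j$ are iid from $\Lambda/a$, $L_0=1$, and the $-\log L_j$ are the arrival times of an independent Poisson process of rate $a$. After a stopping time $N$, the remaining terms have the form $L_NG'$.

**(D2)** If $T\sim\mathsf{Gamma}(a,1)$ is independent of $G$, then $Ee^{-TG(g)}=\exp\{-\int\log(1+g)\,d\Lambda\}$, for $g\ge0$ and for bounded complex $g$ with nonnegative real part. The masses of the cells of a finite partition are Dirichlet distributed. The normalized restrictions of $G$ to the cells are Dirichlet processes, independent of each other and of the masses.

**(D3)** (Perman et al. 1992.) For nonnegative $F$, summing over ordered $K$-tuples of distinct weighted atoms of $G$ gives

$$E\sum F\{(w_j,\xi_j)_{j\le K};G\}=\int_{r>0} r^{a-1}\,EF\Big\{(w_j,\xi_j)_{j\le K};\sum_jw_j\delta_{\xi_j}+rG'\Big\}\prod_j\frac{dw_j}{w_j}\Lambda(d\xi_j),$$

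where $r=1-\sum_jw_j$.

**(D4)** (Cifarelli and Regazzini 1990; Tsilevich et al. 2001.) Let $\mathcal L_S$ be the image of $r^{a_S-1}dr\otimes\mathsf{DP}(\Lambda|_S)$ under $(r,Q)\mapsto rQ$, $r>0$. For a function $c\ge1$, (D2) and homogeneity give

$$\mathcal L_S\{\nu:\nu(c)\le x\}=a_S^{-1}x^{a_S}\exp\Big(-\int_S\log c\,d\Lambda\Big).$$

## 3 Mixture posterior for VaR

### 3.1 Setting

**Condition 2.** The true mixing measure is $G^\star=\sum_{j=1}^Kw_j^\star\delta_{\xi_j^\star}$, with $K\ge1$ distinct atoms and positive weights.

Write $f^\star,P^\star,\bar F^\star,\theta_q^\star$ for the corresponding quantities, and let $v_\star=\max_jv_j^\star$. Expectations over data are under $P^\star$. Rescaling $Y$ preserves both conditions and all our conclusions, so we assume that every $|\mu_j^\star|<1$. Positive constants $c,C$ may change from line to line, and $n$ is large.

Let $\mu_+$ and $\mu_-$ be the largest and smallest means among the true components with variance $v_\star$. Then

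$$f^\star(y)\asymp\phi_{(\mu_\pm,v_\star)}(y)\quad(\pm y\ge0),\qquad f^\star(y)\asymp y\bar F^\star(y)\quad(y\ge1).\tag{1}$$

Let $I_n=[b_n^-,b_n^+]$ leave $P^\star$-mass $1/n$ on each side, so that it is roughly the range of the data. By (1),

$$b_n^\pm=\mu_\pm\pm\sqrt{2v_\star\log n}+o(1),\qquad nf^\star(b_n^\pm)\asymp\sqrt{\log n}.\tag{2}$$

A normal law gives most mass to an interval when it is centered on it. Hence, for fixed $v'>0$,

$$\inf_{\mu\in\mathbb R,\ v\ge v'}P_\xi(I_n^c)\ge n^{-v_\star/v'-o(1)}.\tag{3}$$

For $\psi=(w_j,\xi_j)_{j\le K}$, put $G_\psi=\sum_jw_j\delta_{\xi_j}$, with density $f_\psi$ and measure $P_\psi$. These weights need not sum to one. Let $v_1=1.1v_\star$. For $\psi$ near the true value $\psi^\star$, the mean value theorem gives

$$|f_\psi(y)-f^\star(y)|\le C|\psi-\psi^\star|\,\phi_{(0,v_1)}(y),\qquad y\in\mathbb R.\tag{4}$$

### 3.2 Properties

Say that events $A_{n,M}$ hold *with high posterior probability* if $\lim_{M\to\infty}\liminf_nE\,\Pi_n(A_{n,M})=1$. The first theorem describes a typical posterior draw: it contains the true components, accurately estimated, along with many light ones. The proof is in Appendix A.

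**Theorem 3.1.** *Assume Conditions 1 and 2. Let $S\subset\Xi$ be a compact rectangle with nonempty interior. The following hold with high posterior probability.*

*(a) $G=G_\psi+\nu$, where $|\psi-\psi^\star|\le Mn^{-1/2}$ and $\nu$ is a nonnegative measure.*

*(b) If $S\subset\{v<2v_\star\}$, then $G(S)\ge M^{-1}n^{-1/2}$.*

*(c) If $S\subset\{v>2v_\star\}$, then $n\int_SP_\xi(I_n^c)\,G(d\xi)\ge M^{-1}$.*

*Moreover, $E\,\Pi_n(A_n)\to0$ whenever there are tests of $P^\star$ against $\{P_G:G\in A_n\}$ whose error probabilities tend to zero uniformly.*

Our main result follows by comparing the tails of the components in (a) and (b).

**Theorem 3.2.** *Under Conditions 1 and 2,*

$$\lim_{q_0\uparrow1}\ \liminf_{n\to\infty}\ E\,\Pi_n\{\theta_q(G)>\theta_q^\star\text{ for all }q\in[q_0,1)\}=1.$$

*Proof.* Choose $v_1<v_2<v_3<2v_\star$ and let $S=[0,1]\times[v_2,v_3]$. Fix $M$ and suppose that (a) and (b) hold. For large $n$, no atom of $G_\psi$ lies in $S$. By (4), for $y>0$,

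$$\bar F_G(y)-\bar F^\star(y)\ge n^{-1/2}\{M^{-1}\bar N_{v_2}(y)-CM\bar N_{v_1}(y)\}.$$

Since $v_2>v_1$, there is a $y_M$, not depending on $n$, such that

$$\bar F_G(y)-\bar F^\star(y)\ge(2M)^{-1}n^{-1/2}\bar N_{v_2}(y)>0,\qquad y\ge y_M.\tag{5}$$

Thus $\theta_q(G)>\theta_q^\star$ whenever $\log\theta_q^\star\ge y_M$. Let $n\to\infty$, then $q_0\uparrow1$, then $M\to\infty$. □

Fix $\alpha\in(0,1)$. Let $\mathrm{cov}_n(q;P)$ be the probability, when claims have law $P$, that the equal-tailed $100(1-\alpha)\%$ credible interval contains the VaR of $P$ at level $q$.

**Corollary 3.3.** *Assume Condition 1, and let $q_n\to1$.*

*(a) For every finite log-normal mixture $P$,*

$$\mathrm{cov}_n(q_n;P)\to0\qquad\text{and}\qquad\lim_{q\uparrow1}\limsup_{n\to\infty}\mathrm{cov}_n(q;P)=0.$$

*(b) Among densities on $(0,\infty)$ with the $L^1$ metric, those with $\liminf_n\mathrm{cov}_n(q_n;P)=0$ contain a dense $G_\delta$ set.*

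*Proof.* If $\Pi_n\{\theta_q(G)\le\theta_q^\star\}<\alpha/2$, then the lower credible limit exceeds $\theta_q^\star$. So (a) follows from Theorem 3.2 and Markov's inequality.

For (b) we use a category argument in the manner of Freedman (1965). Given $m$ and a finite mixture $P$, there are $n\ge m$ and a number $t$ above the VaR of $P$ at level $q_n$ such that the lower limit exceeds $t$ with probability greater than $1-1/m$. Both strict inequalities persist in an $L^1$ neighborhood of $P$. Finite mixtures are dense, so the union of these neighborhoods is open and dense. Intersect over $m$. □

### 3.3 Size of the bias

Put $p_n=1-q_n$, and let $e_n(G)=\log\{\theta_{q_n}(G)/\theta_{q_n}^\star\}$ be the relative error on the log scale.

**Theorem 3.4.** *Assume Conditions 1 and 2, and let $p_n\to0$.*

*(a) If $np_n\to\infty$, then for every $\varepsilon>0$,*

$$E\,\Pi_n\{p_n^\varepsilon\le\sqrt{np_n}\,e_n(G)\le\varepsilon\}\to1.$$

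*(b) If $np_n$ has a positive finite limit, then $e_n(G)\ge M^{-1}(\log n)^{-1/2}$ with high posterior probability.*

In (b), only a bounded number of claims is expected above VaR. The bias is then at least of the order of the sampling fluctuation of the largest log-claim.

*Proof.* Let $y_n=\log\theta_{q_n}^\star$, so that $y_n^2\sim2v_\star\log(1/p_n)$. By (1),

$$p_ne^{-Cy_nh}\le\bar F^\star(y_n+h)\le p_ne^{-cy_nh},\qquad0\le h\le1.\tag{6}$$

For the lower bound in (a), choose $v_2$ in (5) with $v_\star/v_2<(1+\varepsilon)/2$, and put $h=p_n^\varepsilon(np_n)^{-1/2}$. Then $\bar N_{v_2}(y_n+h)\ge p_n^{(1+\varepsilon)/2}$ for large $n$. By (5) and (6),

$$\bar F_G(y_n+h)-p_n\ge(p_n/n)^{1/2}\{(2M)^{-1}p_n^{\varepsilon/2}-Cy_np_n^\varepsilon\}>0,$$

so $e_n(G)>h$.

For the upper bound, put $h=\min\{\varepsilon(np_n)^{-1/2},1/y_n\}$ and count the $Y_i$ above $y_n+h$. If $e_n(G)>h$, this binomial count has mean at least $np_n$ under $P_G$. Under $P^\star$ its mean is at most $np_n(1-cy_nh)$. Since $y_nh\sqrt{np_n}\to\infty$, Chebyshev's inequality gives uniformly consistent tests, and the last assertion of Theorem 3.1 applies.

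For (b), take $S=[2,3]\times[3v_\star,4v_\star]$. By (2), each $\xi\in S$ has mean to the right of the midpoint of $I_n$, so $P_\xi(Y>b_n^+)\ge P_\xi(I_n^c)/2$. Also $y_n-b_n^+=O\{(\log n)^{-1/2}\}$. Hence $P_\xi(Y>y_n+h)\ge cP_\xi(I_n^c)$ for $\xi\in S$ and $0\le h\le(\log n)^{-1/2}$. Theorem 3.1(a) and (c), with (4) and (6), give

$$n\{\bar F_G(y_n+h)-p_n\}\ge c/M-Ch\sqrt{\log n}-CM\sqrt n\,\bar N_{v_1}(y_n).$$

The last term tends to zero. So the right side is positive when $h$ is a small constant times $M^{-1}(\log n)^{-1/2}$. □

## 4 Examples

### 4.1 Log-normal claims

Let claims be log-normal and let $\Lambda$ be normal–inverse-gamma, with any fixed hyperparameters. Take $1-q_n=n^{-\beta}$ with $0<\beta<1$. The oracle posterior, which uses the log-normal likelihood and the prior $d\mu\,dv/v$, gives the classical noncentral $t$ interval. The usual interval between two order statistics needs no model. Table 1 compares both with the mixture.

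| Method | Limiting coverage | Relative error |
|---|---|---|
| Oracle posterior | $1-\alpha$ | $n^{-1/2+o(1)}$ |
| Order statistics | $1-\alpha$ | $n^{-(1-\beta)/2+o(1)}$ |
| Dirichlet process mixture | $0$ | $n^{-(1-\beta)/2+o(1)}$, upward |

Table 1: Equal-tailed intervals for log-normal claims. The first two rows are classical. The last follows from Corollary 3.3 and Theorem 3.4.

### 4.2 A fixed level

Let claims follow a finite log-normal mixture with density $g$, and fix $q$. The Gibbs posterior of Syring et al. (2019), with learning rate $g(\theta_q^\star)/\{q(1-q)\}$, has limiting coverage $1-\alpha$ (Chernozhukov and Hong 2003). By Corollary 3.3, the limiting coverage of the mixture posterior is below any prescribed positive number once $q$ is close enough to one. In particular, the efficient Bernstein–von Mises theorem fails for those fixed quantiles.

## 5 Discussion

The extra components of a Dirichlet process mixture carry vanishing weight, and it is tempting to ignore them unless the clusters themselves are of interest. For finite log-normal mixtures, Theorem 3.2 shows that they determine the sign of the error at high quantiles. The error is on the side of holding too much capital: upper credible limits become conservative, while lower limits become invalid.

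The results have limits. They are asymptotic, and give no numerical coverage for a particular pair such as $n=500$ and $q=0.995$. They concern posterior quantiles; highest density intervals may behave differently. They do not determine coverage at the Pareto and Weibull laws simulated by Syring et al. (2019). Coverage averaged over truths drawn from the prior is exactly nominal, as it always is, and such truths contain light components of their own.

Finally, the precision is fixed. A hyperprior that lets it tend to zero can restore consistency for the number of clusters (Ascolani et al. 2023). Whether it also restores coverage for VaR is left open.

## A Posterior concentration

We prove Theorem 3.1 by the testing and prior mass method of Ghosal et al. (2000). The point is to bound the numerator and denominator of the posterior by constant multiples of the same sequence $\kappa_n$.

Put $d=3K-1$. Let $r(Q)$ be the mass of a probability measure $Q$ outside its $K$ heaviest atoms. Take $J$ and $\delta$ from Proposition B.1, and define

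$$\Phi(\xi)=(e^{it\mu-t^2v/2})_{t=0}^J\in\mathbb R\times\mathbb C^J=\mathbb R^{2J+1},\qquad\Phi(\nu)=\int\Phi\,d\nu.$$

Thus $\Phi(G)$ lists values of the characteristic function of $P_G$. Partition $\Xi$ into

$$D=\{v\le2v_\star-\eta\},\qquad B=\{|v-2v_\star|<\eta\},\qquad H=\{v\ge2v_\star+\eta\}.$$

Here $\eta\le v_\star/2$ is so small that $a_B\le\delta/2$ and that $B$ misses the rectangle $S$ in (b) or (c). Write $G=(1-W)Q+\nu_B+\nu_H$, where $\nu_B$ and $\nu_H$ are the restrictions of $G$ to $B$ and $H$, and $W$ is their total mass.

Let $t_n(y)=(1+|y|)^{-1}\{nf^\star(y)\}^{-1/2}$ on $I_n$, and $t_n=1/2$ elsewhere. Then $0\le t_n\le1/2$ and $nP^\star t_n^2\le3$. Set

$$c_n(\xi)=\begin{cases}\sqrt n,&\xi\in D,\\ \sqrt n+nP_\xi t_n,&\xi\in B,\\ nP_\xi(I_n^c),&\xi\in H,\end{cases}\qquad\kappa_n=n^{-d/2}\exp\Big(-\int\log c_n\,d\Lambda\Big).$$

By (3), $\sqrt n\le c_n\le2n$, so $\kappa_n\ge n^{-C}$. We measure distance from the truth by

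$$\Delta_n(G)=\max\big\{\sqrt n|\Phi(G)-\Phi(G^\star)|,\ \sqrt n\|\bar F_G-\bar F^\star\|_\infty,\ nP_G(I_n^c),\ n(P_G-P^\star)t_n\big\}.$$

**Lemma A.1.** *Let $Z_n=\int\prod_i(f_G/f^\star)(Y_i)\,\Pi(dG)$. Then $E(\kappa_n/Z_n)\le C$.*

*Proof.* Let $u_\xi=\phi_\xi/\sqrt{f^\star}$, let $\|\cdot\|$ be the norm of $L^2(I_n)$, and put

$$c_n'(\xi)=\sqrt n+nP_\xi(I_n^c)+\sqrt n\|u_\xi\|.$$

We first show that

$$\int\log(c_n'/c_n)\,d\Lambda\le C.\tag{7}$$

On $D$, put $\chi^2=\int_{\mathbb R}u_\xi^2\ge1$. The Cauchy–Schwarz inequality gives $c_n'\le4\chi\sqrt n$. By (1) and a Gaussian integral, $\log\chi\le C(1+\mu^2+|\log v|)$, which is integrable over $D$.

On $B\cup H$ we have $c_n\ge\max\{\sqrt n,nP_\xi(I_n^c)/2\}$. Let $\ell=2+|\mu|+v+|v-2v_\star|^{-1}$, whose logarithm is integrable by Condition 1. It suffices to show $\sqrt n\|u_\xi\|\le C\ell^5c_n$. We treat $[0,b]$ with $b=b_n^+$; the negative half of $I_n$ is the same. There $u_\xi\asymp u$, where $u=\phi_\xi/\sqrt{\phi_{(\mu_+,v_\star)}}$ satisfies

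$$\log u(y)=\text{const}+\beta y+\zeta y^2/2,\qquad\zeta=\frac1{2v_\star}-\frac1v,\qquad|\beta|\le C\ell,\quad c\ell^{-2}\le|\zeta|\le C.$$

Suppose $\zeta<0$, so that $\xi\in B$. The maximizer $\bar y$ of $u$ on $[0,b]$ obeys $\bar y\le|\beta/\zeta|\le C\ell^3$. Strong concavity of $\log u$ gives $\int_0^bu^2\le C\ell u(\bar y)^2$. Within distance one of $\bar y$, the slope of $\log u$ is at most $C\ell$ in size. Integrating over an interval of length $1/\ell$ next to $\bar y$ gives $nP_\xi t_n\ge c\sqrt n\,u(\bar y)\ell^{-4}$, as required.

Suppose $\zeta>0$. Then $u(y)\le\max\{u(0),u(b)\}e^{-\zeta y(b-y)/2}$ and $u(0)\le C$. By (2),

$$n\int_0^bu^2\le\frac{4n}{\zeta b}\max\{u(0),u(b)\}^2\le C\ell^2\max\{\sqrt n,\ n\phi_\xi(b)/b\}^2.$$

The slope of $\log\phi_\xi$ on $[b,b+1]$ is at most $Cb\ell$ in size, so $\phi_\xi(b)/b\le C\ell P_\xi(I_n^c)$. This proves (7).

Now let $\mathcal N_n$ consist of the probability measures $G=G_\psi+\nu$ with $\nu(c_n')\le1$, with $|\xi_j-\xi_j^\star|\le n^{-1/2}$ for $j\le K$, and with $|w_j-w_j^\star|\le n^{-1/2}$ for $j<K$. Since $\nu(\Xi)\le n^{-1/2}$, we have $|\psi-\psi^\star|\le Cn^{-1/2}$, and the representation is unique. By (D3), (D4) and (7), $\Pi(\mathcal N_n)\ge c\kappa_n$.

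For $G\in\mathcal N_n$, put $\tilde f=f_\psi+f_\nu1_{I_n}\le f_G$. Then

$$\int\frac{f^{\star2}}{f_G}\le1+P_\nu(I_n^c)+\int\frac{(f^\star-\tilde f)^2}{\tilde f}\le1+\frac1n+2\int\frac{(f^\star-f_\psi)^2}{f_\psi}+2\int_{I_n}\frac{f_\nu^2}{f_\psi}.$$

The first integral on the right is at most $C/n$, by (4) and $f_\psi\ge c\phi_{(0,0.9v_\star)}$. On $I_n$ we have $f_\psi\ge f^\star/2$, so Minkowski's inequality bounds the second by $2\{\int\|u_\xi\|\,d\nu\}^2\le2/n$. Hence $E\prod_i(f^\star/f_G)(Y_i)\le C$ on $\mathcal N_n$. Jensen's inequality gives $E\{\Pi(\mathcal N_n)/Z_n\}\le C$. □

By Markov's inequality and Fubini's theorem, for any event $\mathcal D_n$ determined by the data, any set $A$ and any $M>0$,

$$E\,\Pi_n(A)\le P^\star(\mathcal D_n^c)+\frac CM+\frac M{\kappa_n}\int_AP_G(\mathcal D_n)\,\Pi(dG).\tag{8}$$

**Lemma A.2.** *For every $\varepsilon>0$, there are events $\mathcal D_n$ with $P^\star(\mathcal D_n^c)\le\varepsilon$ and $P_G(\mathcal D_n)\le C_\varepsilon e^{-\Delta_n(G)/2}$ for all $G$.*

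*Proof.* Suppose $0\le t\le1/2$ and $nP^\star t^2\le3$, and put $U(t)=\prod_i\{1-t(Y_i)\}/(1-P^\star t)$. Since $(1-t)^{-1}\le1+t+2t^2$, we have $E\{1/U(t)\}\le e^6$. If $(P_G-P^\star)t\ge0$, the mean of $U(t)$ under $P_G$ is at most $\exp\{-n(P_G-P^\star)t\}$.

Let $\mathcal D_n$ require that $U(t_n)$ and $U(1_{I_n^c}/2)$ be at least $1/M$. Let it also require that the empirical versions of $\Phi(G^\star)$ and $\bar F^\star$ be within $Mn^{-1/2}$ of these quantities. For $M$ large, both claims follow from the Markov, Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities, applied in the second claim to whichever term attains $\Delta_n(G)$. □

**Lemma A.3.** *Let $1\le R\le\log^2n$, $\epsilon=R/\sqrt n$ and $s\ge1$. If $\Delta_n(G)\le R$ and $r(Q)\le s\epsilon$, then*

$$W\le n^{-1/4},\qquad\nu_H(c_n)\le R,\qquad\nu_B(c_n)\le CsR.$$

*There is a constant $\epsilon_1>0$ such that, if also $s\epsilon\le\epsilon_1$, then $G\ge G_\psi$ for some $\psi$ with $|\psi-\psi^\star|\le Cs\epsilon$.*

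*Proof.* The first two bounds follow from $nP_G(I_n^c)\le R$, using (3) with $v'=3v_\star/2$.

Suppose $s\epsilon\le\epsilon_1$. Let $G_\psi$ consist of the $K$ heaviest atoms of $Q$, with their weights in $G$. Then $\|\bar F_{G_\psi}-\bar F^\star\|_\infty\le2s\epsilon+W$. For small $\epsilon_1$, this puts $\psi$, after relabeling, in any prescribed neighborhood of $\psi^\star$. Indeed, if this distance tends to zero, components with nonvanishing weight are tight, their subsequential limits cannot be point masses, and finite normal mixtures are identifiable. The map $\psi\mapsto\Phi(G_\psi)$ has a Lipschitz inverse near $\psi^\star$ (Appendix B, Step 4). So $|\psi-\psi^\star|\le C(s\epsilon+W)$.

Compare the masses of $\{|y|>y_0\}$ under $P_G$ and $P^\star$. By (4),

$$W\bar N_{3v_\star/2}(y_0)\le\epsilon+C(s\epsilon+W)\bar N_{v_1}(y_0).$$

For a large fixed $y_0$, the term in $W$ on the right is at most half the left side. Thus $W$ and $|\psi-\psi^\star|$ are both at most $Cs\epsilon$.

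By (1) and (2), $\sqrt nP_{(0,v_1)}t_n\le C$. Therefore

$$\nu_B(c_n)\le\sqrt nW+n(P_G-P^\star)t_n+n|(P_\psi-P^\star)t_n|\le CsR.$$

If instead $s\epsilon>\epsilon_1$, then $\nu_B(c_n)\le\sqrt n+R+nP^\star t_n\le C\sqrt n\le CsR$. □

*Proof of Theorem 3.1.* By (D2), $Q\sim\mathsf{DP}(\Lambda|_D)$ is independent of $(\nu_B,\nu_H)$. On $\{W\le1/2\}$, the law of this pair is at most $C\mathcal L_B\otimes\mathcal L_H$. With $R$ and $\epsilon$ as in Lemma A.3, the event $\Delta_n\le R$ implies

$$|\Phi(Q)-x|\le2\epsilon,\qquad x=\frac{\Phi(G^\star)-\Phi(\nu_B+\nu_H)}{1-W}=\Phi(G^\star)+O(n^{-1/4}).$$

Condition on $(\nu_B,\nu_H)$ and apply Proposition B.1. Then integrate over the range allowed by Lemma A.3, using (D4). For $s\ge4$ this gives

$$\Pi\{\Delta_n\le R,\ s\epsilon/2<r(Q)\le s\epsilon\}\le C\epsilon^{d+a_D}s^{-\delta}(sR)^{a_B}R^{a_H}\exp\Big(-\int_{B\cup H}\log c_n\,d\Lambda\Big).$$

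The right side is at most $CR^{d+a}s^{-\delta/2}\kappa_n$. The part with $r(Q)\le2\epsilon$ is bounded in the same way by $CR^{d+a}\kappa_n$. Summing over dyadic $s$,

$$\Pi\{\Delta_n\le R\}\le CR^{d+a}\kappa_n,\qquad\Pi\{\Delta_n\le R,\ r(Q)>s\epsilon\}\le CR^{d+a}s^{-\delta/2}\kappa_n.\tag{9}$$

For a fixed integer $R$, it follows that

$$\kappa_n^{-1}\int_{\{\Delta_n>R\}}e^{-\Delta_n/2}\,d\Pi\le C\sum_{j\ge R}e^{-j/2}(j+1)^{d+a}+Cn^Ce^{-(\log^2n)/2}.$$

By (8) and Lemma A.2, $\Delta_n\le M$ with high posterior probability.

Next apply (8) with $\mathcal D_n$ the whole sample space. The second bound in (9) shows that $r(Q)\le Mn^{-1/2}$ with high posterior probability. Lemma A.3 then gives (a).

For (b) and (c), by (8) it suffices to show that, for fixed $R$ and $s$,

$$\lim_{\tau\downarrow0}\limsup_n\ \kappa_n^{-1}\,\Pi\Big\{\Delta_n\le R,\ r(Q)\le s\epsilon,\ \int_Sc_n\,dG\le\tau\Big\}=0.$$

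If $S\subset D$, the last condition implies $Q(S)\le2\tau\epsilon$. Repeating the calculation above with (12) bounds the ratio by $C(\epsilon+\tau^{\delta'})$. If $S\subset H$, split $H$ into $S$ and $H\setminus S$ in (D2) and (D4). The factor $R^{a_S}$ becomes $\tau^{a_S}$, and the ratio is at most $C\tau^{a_S}$.

For the last assertion, apply (8) to $A_n\cap\{\Delta_n\le R\}$, with $\mathcal D_n$ the acceptance region of the given test, and use the first bound in (9). □

## B A small-ball estimate for the Dirichlet process

A normal density is itself an infinite mixture of narrower normal densities. So no deterministic inequality can recover $G^\star$ from $P^\star$ among all mixing measures. The next result shows that alternative representations have little prior mass.

**Proposition B.1.** *Assume Conditions 1 and 2. There are $J\in\mathbb N$ and $\delta,\epsilon_0\in(0,1)$, depending only on $G^\star$ and $a$, with the following property. Let $D=\{v\le2v_\star-\eta\}$ with $0<\eta\le v_\star/2$, let $Q\sim\mathsf{DP}(\Lambda|_D)$, and put $\mathcal E=\{|\Phi(Q)-x|\le\epsilon\}$. Uniformly over $0<\epsilon\le\epsilon_0$, $|x-\Phi(G^\star)|\le\epsilon_0$ and $s\ge1$,*

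$$\Pr(\mathcal E)\le C\epsilon^{d+a_D},\tag{10}$$

$$\Pr\{\mathcal E,\ r(Q)>s\epsilon\}\le C\epsilon^{d+a_D}s^{-\delta}.\tag{11}$$

*If $S\subset D$ and $0<a_S<a_D$, there is $\delta'>0$ such that, for $0<\tau\le1$,*

$$\Pr\{\mathcal E,\ Q(S)\le\tau\epsilon\}\le C\epsilon^{d+a_D}(\epsilon+\tau^{\delta'}).\tag{12}$$

*The constants $C$ may depend on $\Lambda$, $\eta$ and $S$.*

*Proof.* Regard $\Phi$ as a function on the compact cylinder $\mathbb M=(\mathbb R/2\pi\mathbb Z)\times[0,2v_\star]$. The true atoms remain distinct there. By Condition 1, the image of $\Lambda|_D$ on $\mathbb M$ has a bounded density.

*Step 1: two properties of $\Phi$.* For each $m$ there is a $J(m)$ such that, if $J\ge J(m)$, the vectors $\Phi,\partial_\mu\Phi,\partial_v\Phi$ at up to $m$ distinct points of $\mathbb M$ are linearly independent. To see this, write a linear relation as

$$\sum_j\pi_j(t)e^{it\mu_j-t^2v_j/2}=0,\qquad\pi_j(t)=z_j+itz_j'-t^2z_j''/2.$$

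For each integer $t\ge0$, the real and imaginary parts are polynomials in the coefficients and in $\cos\mu_j,\sin\mu_j,e^{-v_j/2}$. By Hilbert's basis theorem, finitely many of these equations imply all of them.

Suppose some $\pi_j\ne0$. Take the smallest variance $v$ among those terms, and the highest degree $l$ occurring at that variance. Multiply by $t^{-l}e^{t^2v/2}$ and let $t\to\infty$. A nontrivial combination of distinct sequences $e^{it\mu_j}$ then tends to zero. This is impossible, because its squared modulus has positive Cesàro limit.

Second, let $u\ne0$ have zeroth coordinate zero. Uniformly in $v\in[0,2v_\star]$ and $y\in\mathbb R$,

$$\Big|\int_0^{2\pi}e^{i\langle u,\Phi(\mu,v)\rangle}d\mu\Big|\le C|u|^{-1/(2J)},\tag{13}$$

$$\mathrm{Leb}\{\mu\in[0,2\pi]:|\langle u,\Phi(\mu,v)\rangle-y|\le s\}\le C(s/|u|)^{1/(2J)}.\tag{14}$$

Indeed, $\langle u/|u|,\Phi\rangle$ is a nonconstant trigonometric polynomial of degree at most $J$. At each point one of its first $2J$ derivatives is nonzero, and by compactness is uniformly bounded away from zero. Split the circle into boundedly many intervals and use van der Corput's lemmas (Stein 1993, Chapter VIII; Carbery et al. 1999). These state that, if $|g^{(l)}|\ge z$ on an interval, with $g'$ monotone when $l=1$, then $|\int e^{ig}|\le C_lz^{-1/l}$ and $\mathrm{Leb}\{|g|\le s\}\le C_l(s/z)^{1/l}$.

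*Step 2: many substantial atoms are unlikely.* Put $b=d+a+1+3K$, and choose integers $J_1>2b$ and $k\ge8bJ_1$. Represent $Q$ by (D1). We claim that, for $J\ge J_1$, $0<r\le1$ and any $x$,

$$\Pr\{rL_k>\epsilon^{3/4},\ |r\Phi(Q)-x|\le2\epsilon\}\le C\epsilon^b.\tag{15}$$

Keep only the frequencies $1,\ldots,J_1$, and let $\mathsf Z$ be standard normal in $\mathbb R^{2J_1}$. Then $1\{|z|\le2\epsilon\}\le e^2Ee^{i\langle\mathsf Z,z\rangle/\epsilon}$.

Put $V_j=1-L_j/L_{j-1}$. When $rL_k>\epsilon^{3/4}$, the $j$th weight of $rQ$ is at least $V_j\epsilon^{3/4}$ for $j\le k$. Condition on everything except $\xi_1,\ldots,\xi_k$, and bound their densities on $\mathbb M$ by a constant. By (13), the conditional probability is at most

$$CE_{\mathsf Z}\prod_{j\le k}\min\big\{1,(V_j\epsilon^{-1/4}|\mathsf Z|)^{-1/(2J_1)}\big\}\le C\epsilon^b\,E|\mathsf Z|^{-4b}\prod_{j\le k}V_j^{-1/(2J_1)}.$$

Here $4b<2J_1$, and the $V_j$ are independent $\mathsf{Beta}(1,a_D)$. Taking expectations proves (15).

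From now on, fix $J\ge\max\{J_1,J(k+2K+2)\}$.

*Step 3: neighborhoods of planes.* For every affine subspace $\mathcal A$ of dimension at most $3K$,

$$\Pr[\mathrm{dist}\{\Phi(Q),\mathcal A\}\le s]\le Cs^{a_D+1/(2J)}.\tag{16}$$

Let $\mathbb U$ consist of the vectors that are orthogonal to the directions of $\mathcal A$ and have zeroth coordinate zero. Its dimension is at least $2J-3K>a+1$. Fix $x\in\mathcal A$ and put $g_u=\langle u,\Phi-x\rangle$ for $u\in\mathbb U$. Apply (D2) to $t-ig_u$ and differentiate at $t=0$:

$$E\{Te^{iTQ(g_u)}\}=\int_D\frac{d\Lambda}{1-ig_u}\cdot\exp\Big\{-\int_D\log(1-ig_u)\,d\Lambda\Big\}.$$

By (14), the first factor has modulus at most $C|u|^{-1/(2J)}$. Also by (14), $\int_D\log(|g_u|/|u|)\,d\Lambda\ge-C$, so the second has modulus at most $C|u|^{-a_D}$.

Average over $u=\mathsf Z/s$, with $\mathsf Z$ standard normal in $\mathbb U$. This yields

$$E\big(T\exp[-T^2|\mathrm{proj}_{\mathbb U}\{\Phi(Q)-x\}|^2/(2s^2)]\big)\le Cs^{a_D+1/(2J)}.$$

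The left side is at least $E(Te^{-T^2/2})$ times the probability in (16).

*Step 4: one atom near the surface of $K$-component mixtures.* Put $w_0=\min_jw_j^\star/(2k)$. Take small disjoint closed rectangles $O_j\subset\mathbb M$ centered at the true atoms, and let

$$\mathcal O=[w_0,1]^K\times\prod_jO_j,\qquad\mathcal S=\{\Phi(G_\psi):\psi\in\mathcal O\}.$$

In the coordinates $(w_j,w_j(\xi_j-\xi_j^\star))_j$, the set $\mathcal O$ is convex. In these coordinates the derivative of $\psi\mapsto\Phi(G_\psi)$ is uniformly close to a fixed linear map, which is injective by Step 1. So, for small enough $O_j$, the map $\psi\mapsto\Phi(G_\psi)$ is bi-Lipschitz on $\mathcal O$.

We claim that there is $\delta_1>0$ such that, for $0<w\le1$, $s>0$ and any $x$,

$$\mathrm{Leb}[\xi\in\mathbb M:\mathrm{dist}\{x-w\Phi(\xi),\mathcal S\}\le ws]\le Cs^{\delta_1}.\tag{17}$$

If $\xi$ and $\xi'$ belong to this set, their nearest points on $\mathcal S$ satisfy

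$$|\Phi(G_\psi)+w\Phi(\xi)-\Phi(G_{\psi'})-w\Phi(\xi')|\le2ws.\tag{18}$$

Embed $\mathbb M$ in $\mathbb R^3$ by $(\cos\mu,\sin\mu,e^{-v/2})$. Let $\omega(s)$ be the supremum, over all solutions of (18), of the distance from $\xi'$ to $\{\xi,\xi_1,\ldots,\xi_K\}$, where the $\xi_j$ are the atoms of $G_\psi$.

We show that $\omega(s)\to0$ as $s\to0$. Take a convergent sequence of solutions with $s\to0$. If $w$ has a positive limit, Step 1 shows that the limits of $G_\psi+w\delta_\xi$ and $G_{\psi'}+w\delta_{\xi'}$ coincide. If $w\to0$, then $|\psi-\psi'|=O(w)$. Dividing (18) by $w$ shows that, in the limit, $\Phi(\xi')-\Phi(\xi)$ is spanned by $\Phi$ and its first derivatives at $\xi_1,\ldots,\xi_K$. In either case, Step 1 forces $\xi'\in\{\xi,\xi_1,\ldots,\xi_K\}$ in the limit.

In the embedded coordinates $\Phi$ is polynomial, so $\omega$ is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function that tends to zero at zero is $O(s^{\delta_1})$ for some $\delta_1>0$ (Bochnak et al. 1998, Chapter 2). Fixing $\xi$ and $\psi$, we see that the set in (17) lies in $K+1$ balls of radius $Cs^{\delta_1}$. This proves the claim.

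*Step 5: the whole process near the surface.* Put $\delta=\min\{1/(2J),\delta_1/5\}$. For $\epsilon\le r\le1$ and any $x$,

$$\Pr[\mathrm{dist}\{x-r\Phi(Q),\mathcal S\}\le\epsilon]\le C(\epsilon/r)^{a_D+\delta}.\tag{19}$$

Suppose first that $r\le\sqrt\epsilon$. Only points of $\mathcal S$ within $Cr$ of $x$ matter. These lie within $Cr^2\le C\epsilon$ of a single tangent plane, so (16) applies.

Suppose next that $r>\sqrt\epsilon$. Put $\rho=\epsilon^{3/4}$ and $N=\min\{j:rL_j\le\rho\}$. Cover $\mathcal S$ by $C\epsilon^{-3K}$ balls of radius $\epsilon$. By (15), the event $N>k$ contributes at most $C\epsilon^{d+a+1}$, which is small enough.

On $\{N\le k\}$, condition on the first $N$ weights and atoms. By (D1) and the case already proved, the conditional probability is at most

$$C\min\big[1,\{\epsilon/(rL_N)\}^{a_D+\delta}\big].$$

It is zero unless $x$, minus the contribution of these $N$ atoms, lies within $C\rho$ of $\mathcal S$. The heaviest of them has weight at least $\sqrt\epsilon/(2k)$ in $rQ$. Given the weights, (17) therefore bounds the probability of this requirement by $C\epsilon^{\delta_1/4}$.

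Finally, $N-1$ is Poisson with mean $a_D\log(r/\rho)$, and $(rL_N/\rho)^{a_D}$ is uniform on $(0,1)$ and independent of $N$. The contribution of $N\le k$ is thus at most

$$C\epsilon^{\delta_1/4}\cdot(\rho/r)^{a_D}\log^k(1/\epsilon)\cdot(\epsilon/\rho)^{a_D}\le C(\epsilon/r)^{a_D+\delta}.$$

*Step 6: conclusion.* By (15), we may discard $\mathcal E\cap\{L_k>\epsilon^{3/4}\}$ at a cost of $C\epsilon^b$. On the rest of $\mathcal E$, the first $k$ terms of $Q$ form a measure whose $\Phi$-value is within $C\epsilon_0^{3/4}$ of $\Phi(G^\star)$.

The subprobability measures on $\mathbb M$ with at most $k$ atoms form a weakly compact set. By Step 1, only $G^\star$ among them has the value $\Phi(G^\star)$. So, for small $\epsilon_0$, the first $k$ terms give mass at least $w_j^\star/2$ to each $O_j$. Hence each $O_j$ contains an atom of weight at least $w_0$.

Apply (D3) to these $K$ atoms, writing $Q=G_\psi+rQ'$. Given $(r,Q')$, consider the $\psi\in\mathcal O$ with total weight $1-r$ for which $\mathcal E$ holds. By the bi-Lipschitz property, they have $d$-dimensional volume at most $C\epsilon^d$. There are none unless $x-r\Phi(Q')$ is within $\epsilon$ of $\mathcal S$. By (19),

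$$\Pr(\mathcal E)\le C\epsilon^b+C\epsilon^d\int_0^1r^{a_D-1}\min\{1,(\epsilon/r)^{a_D+\delta}\}\,dr,$$

which proves (10).

For (11), note that $r(Q)\le r$, so the integral may be restricted to $r>s\epsilon$. We may also assume $s\le1/\epsilon$, and then $\epsilon^b\le\epsilon^{d+a_D}s^{-\delta}$.

For (12), use $Q(S)\ge rQ'(S)$ and the beta distribution bound $\Pr\{Q'(S)\le z\}\le Cz^{a_S}$. Splitting the integral at $s\epsilon$ gives the bound $C\epsilon^{d+a_D}(\epsilon+s^{-\delta}+s^a\tau^{a_S})$. Take $s=\tau^{-a_S/(a+\delta)}$. □
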